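\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\fh}{\hat f_{\mathbf m}}
\newcommand{\ft}{\tilde f_{\mathbf m}}
\DeclareMathOperator{\err}{err}

\title{A short pointwise proof of the Chebyshev-Tucker error bound\\ for normalized canonical input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the error bound of Benner, Khoromskij, Khoromskaia and Sun for the Chebyshev-Tucker (ChebTuck) approximation of a tensor in canonical format. The original proof passes to the Frobenius norm of the Chebyshev coefficient tensor and quotes the error theorem for the reduced higher order SVD (RHOSVD). We work at a single grid point instead, where one inequality for products of real numbers and the Cauchy-Schwarz inequality suffice. The hypotheses are those of the original proof: the input vectors are bounded by one, the univariate interpolation error is below $1/d$ in dimension $d$, and the coefficient vectors are normalized as the RHOSVD requires. The last condition is implicit in the original statement, and we show by an example that it cannot simply be dropped. Our conclusion is slightly stronger, since each tail of singular values is replaced by its first term. When the interpolation and truncation errors are sufficiently small, the same argument needs no normalization of the coefficients and lowers the factor $m^{d/2}$ to $\e\sqrt m$, where $m$ is the number of Chebyshev nodes per variable.
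\end{abstract}

\section{Introduction}\label{sec:intro}

Rank-structured tensor formats reduce computations with functions of $d$ variables to operations on univariate factors. Chebyshev interpolation of these factors removes the dependence on a fine spatial grid, see \cite{HT17,DKS21}. Benner, Khoromskij, Khoromskaia and Sun \cite{BKKS25} applied this principle to grid data $\bF$ in the canonical (CP) format, such as the long-range part of a multi-particle potential. Their algorithm replaces each canonical vector by $m$ Chebyshev coefficients and compresses the result by the RHOSVD of Khoromskij and Khoromskaia \cite{KK09}. The output is a polynomial $\fh$ in the ChebTuck format.

The main theorem of that paper \cite[Thm.~3.8]{BKKS25} bounds the maximal error on the grid. For canonical vectors bounded by one and $\delta d<1$, it states that
\begin{equation}\label{eq:source}
 \err(\fh,\bF)\le \e\delta d\,\|\bxi\|_1
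 +m^{d/2}\|\bxi\|\sum_{\ell=1}^d
 \Big(\sum_{k=r_\ell+1}^{\min\{m,R\}}(\sigma_k^{(\ell)})^2\Big)^{1/2}.
\end{equation}
Here $\bxi\in\R^R$ is the vector of CP weights, $\delta$ is the largest univariate interpolation error, $r_\ell$ are the Tucker ranks, and $\sigma_k^{(\ell)}$ are the singular values of the matrix of coefficient vectors in mode $\ell$.

One convention behind \eqref{eq:source} has to be made explicit. The RHOSVD and its error theorem are formulated for vectors of Euclidean length one, see \cite[(2.1), Def.~2.1, Thm.~2.3]{KK22}. This normalization of the coefficient vectors is not repeated in \cite{BKKS25}, but the proof there depends on it. We state it as a hypothesis, in the weaker form that the lengths are at most one. With no restriction at all, \eqref{eq:source} can fail (Proposition~\ref{prop:example}).

The only earlier proof of \eqref{eq:source} that we know is the one in \cite{BKKS25}. It treats the interpolation error by telescoping and a geometric sum (Lemma~3.4 and Corollary~3.5 there). It bounds the truncation error by the sum of the $m^d$ coefficient errors, and then by their Frobenius norm (Proposition~3.2 and Lemma~3.7). That norm is estimated by quoting \cite[Thm.~2.5]{KK09}. The proof of the quoted theorem, reproduced in \cite{KK22}, splits the error tensor into $d$ tensors and expands their rank-one terms in singular vectors. In related work, Dolgov, Kressner and Str\"ossner \cite[Lemma~1]{DKS21} also separate interpolation from truncation, and bound the latter by Lebesgue constants times the entrywise error of a full tensor of samples. Mode-wise projections of multilinear maps are estimated through the first discarded eigenvalue, for a different purpose, in \cite{ACCG26}.

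In this paper, we evaluate first and estimate afterwards. The truncated approximant is still a sum of $R$ products with the original weights. At a fixed point, the $R$ truncation errors in one mode are the entries of a single vector-matrix product, so one matrix norm controls all of them. We keep the separation of the two errors from \cite{BKKS25}. Exchanging factors one at a time and applying Cauchy-Schwarz to the weights are likewise familiar from \cite{BKKS25,KK09}. Our contribution is to apply these steps to numbers rather than tensors, with the following benefits:
\begin{itemize}
\item \textbf{A shorter proof with no quoted error estimate.} The RHOSVD error theorem, the singular vector expansions behind it, and the passage through norms of the coefficient tensor are no longer needed. The same scalar inequality handles interpolation and truncation.
\item \textbf{One singular value per mode.} Under the same hypotheses, the $\ell$-th tail in \eqref{eq:source} is replaced by $\sigma^{(\ell)}_{r_\ell+1}$ (Theorem~\ref{thm:main}).
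\item \textbf{No exponential factor for accurate truncations.} If $d(\delta+\sqrt m\,\sigma^{(\ell)}_{r_\ell+1})\le1$ for all $\ell$, then $m^{d/2}$ is replaced by $\e\sqrt m$, whether or not the coefficient vectors are normalized (Corollary~\ref{cor:unnormalized}).
\end{itemize}

Section~\ref{sec:format} recalls the construction. Section~\ref{sec:bounds} proves the bound and draws its consequences for unnormalized coefficients. Section~\ref{sec:example} gives the example, and Section~\ref{sec:conclusions} concludes.

\section{The Chebyshev-Tucker representation of a CP tensor}\label{sec:format}

This section fixes the notation, which follows \cite{BKKS25}. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. Let $m\ge2$, let $T_j(x)=\cos((j-1)\arccos x)$, and let $T_{1:m}(x)=(T_1(x),\dots,T_m(x))$ be a row vector. Its entries lie in $[-1,1]$, so
\begin{equation}\label{eq:T}
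 \|T_{1:m}(x)\|\le\sqrt m,\qquad x\in[-1,1].
\end{equation}

The input is a CP tensor
\begin{equation}\label{eq:F}
 \bF=\sum_{k=1}^R\xi_k\,\ba_k^{(1)}\otimes\cdots\otimes\ba_k^{(d)},
 \qquad \xi_k>0,\quad \ba_k^{(\ell)}\in\R^{n_\ell},\quad \|\ba_k^{(\ell)}\|_\infty\le1,
\end{equation}
whose indices refer to the grid points $t_i^{(\ell)}=-1+2(i-1)/n_\ell$, $i=1,\dots,n_\ell$, with $n_\ell\ge4$. Let $q_k^{(\ell)}$ be the cubic spline on $[-1,1]$ with $q_k^{(\ell)}(t_i^{(\ell)})=\ba_k^{(\ell)}(i)$. Interpolating it at the Chebyshev nodes $\cos((j-1)\pi/(m-1))$, $j=1,\dots,m$, gives a polynomial $g_k^{(\ell)}$ with coefficient vector $\bc_k^{(\ell)}\in\R^m$. We write
\[
 g_k^{(\ell)}(x)=T_{1:m}(x)\,\bc_k^{(\ell)},\qquad
 \delta=\max_{k,\ell}\|q_k^{(\ell)}-g_k^{(\ell)}\|_\infty .
\]

The side matrix $C^{(\ell)}=[\bc_1^{(\ell)},\dots,\bc_R^{(\ell)}]\in\R^{m\times R}$ has singular values $\sigma_1^{(\ell)}\ge\sigma_2^{(\ell)}\ge\cdots$, which we continue by zeros. Let $P^{(\ell)}$ be the orthogonal projector onto the span of its first $r_\ell$ left singular vectors. Then $P^{(\ell)}C^{(\ell)}$ is the truncated SVD of $C^{(\ell)}$, and
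\begin{equation}\label{eq:svd}
 \|C^{(\ell)}-P^{(\ell)}C^{(\ell)}\|=\sigma^{(\ell)}_{r_\ell+1}.
\end{equation}
By definition, the RHOSVD replaces each side matrix by its truncated SVD and keeps the weights \cite[Def.~2.1]{KK22}. The output of \cite[Algorithm~3.3]{BKKS25} is therefore the following function.

\begin{definition}[ChebTuck approximation of a CP tensor]\label{def:chebtuck}
The ChebTuck approximation of $\bF$ with ranks $(r_1,\dots,r_d)$ is
\begin{equation}\label{eq:fhat}
 \fh(x_1,\dots,x_d)=\sum_{k=1}^R\xi_k\prod_{\ell=1}^d\hat g_k^{(\ell)}(x_\ell),
 \qquad \hat g_k^{(\ell)}(x)=T_{1:m}(x)\,P^{(\ell)}\bc_k^{(\ell)}.
\end{equation}
Its error is
\[
 \err(\fh,\bF)=\max_{i_1,\dots,i_d}
 \big|\fh(t_{i_1}^{(1)},\dots,t_{i_d}^{(d)})-\bF_{i_1,\dots,i_d}\big|.
\]
\end{definition}

The algorithm stores \eqref{eq:fhat} through a Tucker core of size $r_1\times\cdots\times r_d$. The analysis does not use this core.

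\section{Error bounds}\label{sec:bounds}

\subsection{The main estimate}

If $u_1,\dots,u_d$ and $v_1,\dots,v_d$ are real numbers of modulus at most $K$, then
\begin{equation}\label{eq:product}
 \Big|\prod_{\ell=1}^d u_\ell-\prod_{\ell=1}^d v_\ell\Big|
 \le K^{d-1}\sum_{\ell=1}^d|u_\ell-v_\ell|,
\end{equation}
because replacing one factor $u_\ell$ by $v_\ell$ changes the product by at most $K^{d-1}|u_\ell-v_\ell|$.

\begin{theorem}\label{thm:main}
Let $\bF$ be as in \eqref{eq:F} and let $\delta d<1$. If all $|g_k^{(\ell)}|$ and $|\hat g_k^{(\ell)}|$ are at most $M$ at the grid points, then
\begin{equation}\label{eq:main}
 \err(\fh,\bF)\le \e\delta d\,\|\bxi\|_1
 +M^{d-1}\sqrt m\,\|\bxi\|\sum_{\ell=1}^d\sigma^{(\ell)}_{r_\ell+1}.
\end{equation}
If $\|\bc_k^{(\ell)}\|\le1$ for all $k,\ell$, one can take $M=\sqrt m$. In particular, \eqref{eq:source} then holds.
\end{theorem}

\begin{proof}
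Fix a grid point, with coordinates $x_\ell=t_{i_\ell}^{(\ell)}$, and put
\[
 a_{k\ell}=\ba_k^{(\ell)}(i_\ell),\qquad
 g_{k\ell}=g_k^{(\ell)}(x_\ell),\qquad
 \hat g_{k\ell}=\hat g_k^{(\ell)}(x_\ell).
\]
We have $|a_{k\ell}|\le1$, and $|a_{k\ell}-g_{k\ell}|\le\delta$ since the splines interpolate the data. Apply \eqref{eq:product} to $a$ and $g$ with $K=1+\delta$, and to $g$ and $\hat g$ with $K=M$. As $(1+\delta)^{d-1}\le\e^{\delta d}\le\e$, we get for every $k$
\begin{equation}\label{eq:term}
 \Big|\prod_\ell a_{k\ell}-\prod_\ell\hat g_{k\ell}\Big|
 \le \e\delta d+M^{d-1}\sum_\ell|g_{k\ell}-\hat g_{k\ell}|.
\end{equation}
For fixed $\ell$, the $R$ numbers $g_{k\ell}-\hat g_{k\ell}$ are the entries of the row vector $T_{1:m}(x_\ell)(C^{(\ell)}-P^{(\ell)}C^{(\ell)})$. Hence Cauchy-Schwarz, \eqref{eq:T} and \eqref{eq:svd} give
\begin{equation}\label{eq:row}
 \sum_k\xi_k|g_{k\ell}-\hat g_{k\ell}|
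 \le\|\bxi\|\,\big\|T_{1:m}(x_\ell)(C^{(\ell)}-P^{(\ell)}C^{(\ell)})\big\|
 \le\|\bxi\|\sqrt m\,\sigma^{(\ell)}_{r_\ell+1}.
\end{equation}
Multiplying \eqref{eq:term} by $\xi_k$ and summing over $k$ proves \eqref{eq:main}.

If $\|\bc_k^{(\ell)}\|\le1$, then also $\|P^{(\ell)}\bc_k^{(\ell)}\|\le1$, so $|g_{k\ell}|,|\hat g_{k\ell}|\le\sqrt m$ by \eqref{eq:T}. With $M=\sqrt m$, the bound \eqref{eq:main} implies \eqref{eq:source}, because $\sigma^{(\ell)}_{r_\ell+1}$ is at most the $\ell$-th tail.
\end{proof}

This completes the proof of the theorem of \cite{BKKS25}. The rest of the paper examines the role of the normalization.

\begin{remark}\label{rem:scaling}
The normalization concerns the representation of $\bF$ and excludes no tensor. Dividing $\ba_k^{(\ell)}$ by $\max\{1,\|\bc_k^{(\ell)}\|\}$ and moving this factor into $\xi_k$ enforces it, preserves \eqref{eq:F}, and does not increase $\delta$.

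Alternatively, the RHOSVD routine may itself discard zero terms and scale all coefficient vectors to length exactly one, which produces the weights $\xi_k'=\xi_k\prod_\ell\|\bc_k^{(\ell)}\|$. The proof covers this reading too. The function $\ft=\sum_k\xi_k\prod_\ell g_k^{(\ell)}$ does not depend on the scaling. After summation over $k$, the first use of \eqref{eq:product} bounds $\ft-\bF$ on the grid, and we make it in the original scaling. The second use bounds $\ft-\fh$ and does not involve the vectors $\ba_k^{(\ell)}$, so we make it in the new scaling, with $M=\sqrt m$. This gives \eqref{eq:main} and \eqref{eq:source}, with the second term formed from $\bxi'$ and the side matrices that were actually truncated.
\end{remark}

\subsection{The case of unnormalized coefficients}

Other choices of $M$ in Theorem~\ref{thm:main} give bounds that need no rescaling of the coefficient vectors.

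\begin{corollary}\label{cor:unnormalized}
Let $\bF$ be as in \eqref{eq:F} and let $\delta d<1$. Put $\sigma=\max_\ell\sigma^{(\ell)}_{r_\ell+1}$ and $\gamma=\max_{k,\ell}\|\bc_k^{(\ell)}\|$.
\begin{enumerate}
\item[(a)] If $d(\delta+\sqrt m\,\sigma)\le1$, then
\[
 \err(\fh,\bF)\le \e\delta d\,\|\bxi\|_1
 +\e\sqrt m\,\|\bxi\|\sum_{\ell=1}^d\sigma^{(\ell)}_{r_\ell+1}.
\]
\item[(b)] If $\sigma\le1-(1+\delta)/\sqrt m$, or if $\gamma\le2-(1+\delta)/\sqrt m$, then \eqref{eq:main} holds with $M=\sqrt m$, and hence \eqref{eq:source} holds.
\end{enumerate}
\end{corollary}

\begin{proof}
We keep the notation of the previous proof. We have $|g_{k\ell}|\le1+\delta$, and each entry of the row vector in \eqref{eq:row} has modulus at most $\sqrt m\,\sigma$. Thus $M=1+\delta+\sqrt m\,\sigma$ is always admissible. In (a) it satisfies $M^{d-1}\le(1+1/d)^{d-1}\le\e$. Under the first condition in (b) it satisfies $M\le\sqrt m$.

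For the second condition we use the standard reflection argument for Buzano's inequality \cite{Buz74}. The matrix $2P^{(\ell)}-I$ is orthogonal, so $|2\hat g_{k\ell}-g_{k\ell}|\le\gamma\sqrt m$. Therefore
\[
 |\hat g_{k\ell}|\le\tfrac12\big(1+\delta+\gamma\sqrt m\big)\le\sqrt m .
\]
The same bound holds for $|g_{k\ell}|$, which is at most both $1+\delta$ and $\gamma\sqrt m$.
\end{proof}

\begin{remark}
Take $d=3$ and $m=129$, as in the multi-particle experiments of \cite{BKKS25}. If $\delta+\sqrt{129}\,\sigma<1/3$, part (a) replaces $m^{3/2}>1465$ by $\e\sqrt m<31$. Moreover, by the discrete orthogonality of the Chebyshev polynomials, $\|\bc_k^{(\ell)}\|$ is at most $\sqrt2$ times the largest modulus of $q_k^{(\ell)}$ at the Chebyshev nodes. So for $\delta<1/3$, part (b) gives \eqref{eq:source} for all ranks and without rescaling, provided the splines are bounded by $1.3$ at these nodes.
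\end{remark}

\section{An example with large coefficient vectors}\label{sec:example}

We now show that $\|\ba_k^{(\ell)}\|_\infty\le1$ and $\delta d<1$ alone do not imply \eqref{eq:source} when the side matrices are truncated without rescaling. The reason is that a spline with bounded data can be large away from the grid. We use not-a-knot end conditions, the default in MATLAB. For four data points, this spline is the interpolating polynomial of degree at most three.

\begin{proposition}\label{prop:example}
Let $d=3$, $m=n_1=n_2=n_3=4$ and $r_1=r_2=r_3=1$, and use not-a-knot splines. There is an input \eqref{eq:F} with $\delta=0$ and unnormalized coefficient vectors for which the approximation \eqref{eq:fhat} violates \eqref{eq:source}.
\end{proposition}

\begin{proof}
The grid is $(-1,-\frac12,0,\frac12)$. The vectors $\ba=(-1,1,-1,1)^T$ and $\mathbf b=(1,\frac14,0,\frac14)^T$ have the splines $\frac{32}3x^3+8x^2-\frac83x-1$ and $x^2$. Interpolation at four nodes reproduces both, so $\delta=0$. Their coefficient vectors are
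\[
 \bc=\big(3,\tfrac{16}3,4,\tfrac83\big)^T,\qquad
 \bv=\big(\tfrac12,0,\tfrac12,0\big)^T,
\]
and $\|\bc\|^2=545/9<64$. Let $\bF$ consist of the term $\ba\otimes\ba\otimes\ba$ with weight $1$, and $N$ terms $\mathbf b\otimes\mathbf b\otimes\mathbf b$ with weight $N^{-2}$ each. All three side matrices equal $C=[\bc,\bv,\dots,\bv]$. We let $N\to\infty$.

The matrix $C$ has rank two, and setting its first column to zero leaves rank one. Hence $\sigma_2\le\|\bc\|<8$ and $\sigma_3=\sigma_4=0$. Since $\|\bxi\|\to1$, the right-hand side of \eqref{eq:source} is eventually below $4^{3/2}\cdot3\cdot8=192$.

On the other hand, $N^{-1}CC^T\to\bv\bv^T$, whose largest eigenvalue is simple. Thus $P^{(\ell)}\to\bv\bv^T/\|\bv\|^2$ and $P^{(\ell)}\bc\to7\bv$, so that $\hat g_1^{(\ell)}(x)\to7x^2$. The other terms of \eqref{eq:fhat} are bounded and have total weight $1/N$. Consequently $\fh(-1,-1,-1)\to343$, while $\bF_{1,1,1}\to-1$. The error at this grid point tends to $344>192$.
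\end{proof}

The example lies outside the assumptions of the RHOSVD error theorem. It shows only that the normalization inherited from that theorem, or a substitute such as Corollary~\ref{cor:unnormalized}(b), belongs in the statement of \eqref{eq:source}.

\section{Conclusions}\label{sec:conclusions}

For normalized CP input and $\delta d<1$, the ChebTuck error bound follows from the scalar inequality \eqref{eq:product} and one spectral norm per mode. No estimate for the coefficient tensor is required. The argument also shows that only the first discarded singular values are needed, and that the factor $m^{d/2}$ drops to $\e\sqrt m$ under the smallness condition of Corollary~\ref{cor:unnormalized}(a). The proof of Theorem~\ref{thm:main} uses the Chebyshev basis only through \eqref{eq:T}, and the splines only through the error $\delta$ at the grid points. It therefore applies to any system of $m$ basis functions bounded by one.

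\end{document}
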